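# The resolution limit of moment information for conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the moments up to order $m$ of a random vector reveal about a conditional expectation when $m$ is large. The results hold in every dimension, for convex supports and for Gaussian-type distributions. For a fixed event, the sharp bound exceeds the true value, to first order, by an explicit weighted perimeter of the event. For side information that confines covariates to a shrinking window, there is a sharp threshold. Below it, the distributionally robust problem coincides exactly with its robust counterpart. Above it, the worst-case conditional expectation converges to an expectile of the true conditional distribution. The level of this expectile is given by a Beurling–Selberg extremal problem, and depends neither on the density nor on the cost function.

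**Keywords:** Conditional expectations, generalized moment problem, distributionally robust optimization with side information, expectiles, band-limited majorants

## 1 Introduction

A decision maker who knows finitely many moments of a distribution, and who learns that some event has occurred, can bound the conditional expected cost by optimizing over all distributions with these moments. Van Eekelen [26] developed a duality theory for this problem, which goes back to Mallows and Richter [20], and used it for distributionally robust optimization (DRO) with side information. In his examples the bound often becomes *uninformative*: it equals the largest cost that is possible on the event. Smaller events make this worse and additional moments make it better. He left open how the two effects interact, and when the DRO problem reduces to robust optimization. We answer both questions, with exact constants, as the number of moments grows.

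For one random variable, the Chebyshev–Markov–Stieltjes theory describes sharp moment bounds through quadrature rules [16, 23]; see [1] for the dual problem of one-sided approximation. There is no comparable description in several variables, where computing sharp bounds is NP-hard in general [3]. One-sided approximation of indicator functions gives error estimates with unspecified constants [5], and sign-localized test functions bound the holes in the support of a positive cubature rule [17]. Such estimates do not determine the worst-case conditional expectation. Some control of the tails is also needed, since otherwise even the full moment sequence can be of little use [6].

Most work on DRO with side information uses ambiguity sets based on optimal transport [9, 22]. There the radius of the ambiguity set can be compared directly with the cost of moving mass out of the event [22]. A moment ambiguity set has no such radius. We show that it has a local resolution instead, and that conditioning at the scale of this resolution turns it into a density-ratio class in the sense of DeRobertis and Hartigan [7]. The worst-case expectation over such a class is an expectile [2, 21].

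Our analysis draws on two bodies of work. The first concerns the band-limited majorants and minorants of Beurling and Selberg [25], developed further in [11, 12, 18]. The second concerns the local behavior of polynomials of high degree. Their rescaled limits are band-limited functions (see, e.g., [10]). On a convex body the relevant geometry is that of Sarantopoulos's inscribed ellipses [24], which Burns, Levenberg, Ma'u and Révész [4] identified with the Baran metric. Huang [14] recently proved a local Paley–Wiener limit in this geometry and applied it to reproducing kernels, sampling and cubature. Lemma 1 below is a version of the same principle. We prove it directly, because we need nonlinear phases and rapidly decaying uniform errors.

The paper makes three contributions.

1. We find the exact first-order error of the sharp bound for a fixed event, in any dimension (Theorem 1). It is an integral over the boundary of the event. The unconditional case is an asymptotically sharp multivariate Chebyshev–Markov–Stieltjes inequality.
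2. We locate the threshold at which side information becomes uninformative (Theorem 2(a)). Below it, the DRO problem equals the robust problem for all large $m$. For instance, conditioning $d$ standard normal covariates on a ball of small radius $\varepsilon$ becomes informative at $m\sim 2j_{d/2-1}^2/\varepsilon^2$, where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$.
3. We show that above the threshold, moment-based DRO converges to expectile minimization (Theorem 2(b) and Corollary 1).

Section 2 sets up the problem and states the main lemma. Section 3 treats fixed events, and Section 4 treats shrinking side information. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 A frequency framework for moment ambiguity sets

We state the problem in Section 2.1 and introduce the relevant norm in Section 2.2. Section 2.3 shows that this norm separates the oscillations that moments detect from those they miss.

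### 2.1 Problem statement

Let $X$ take values in $\Omega\subseteq\mathbb R^d$. Throughout, we work in one of two settings, each with a reference density $\omega$ and a scale $a_m$.

- **(A1)** $\Omega$ is a convex body (compact and convex, with nonempty interior), $\omega=\mathbb 1_\Omega$, and $a_m=m$.
- **(A2)** $\Omega=\mathbb R^d$, $\omega$ is the standard normal density, and $a_m=\sqrt{2m}$.

A function $\rho$ on $\Omega$ is *admissible* if it is continuous and $\rho/\omega$ lies between two positive constants. The ground truth is $\mathbb P_0(dx)=\rho(x)\,dx$ with $\rho$ admissible. It is convenient not to normalize the total mass, so $\mathbb E_{\mathbb P}$ and $\mathbb E_0$ denote integration against $\mathbb P$ and $\mathbb P_0$. Let $\Pi_m$ be the real polynomials of total degree at most $m$, and let $\mathcal M_+(\Omega)$ be the nonnegative measures on $\Omega$. The ambiguity set is
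$$
\mathcal P_m=\mathcal P_m(\rho)=\{\mathbb P\in\mathcal M_+(\Omega):\ \mathbb E_{\mathbb P}\,p=\mathbb E_0\,p\ \text{ for all }p\in\Pi_m\}.
$$
We study the supremum of $\mathbb E_{\mathbb P}[g(X)\mid X\in\Xi]$ over all $\mathbb P\in\mathcal P_m$ with $\mathbb P(\Xi)>0$.

Every nonzero polynomial that is nonnegative on $\Omega$ has $\mathbb E_0\,p>0$, so the moment vector is interior to the moment cone. Strong duality [15] therefore gives, for bounded Borel $h$,
$$
\sup_{\mathbb P\in\mathcal P_m}\mathbb E_{\mathbb P}\,h=\inf\{\mathbb E_0\,p:\ p\in\Pi_m,\ p\ge h\text{ on }\Omega\}.\tag{1}
$$
We write $D_m(h)=\sup_{\mathbb P\in\mathcal P_m}|\mathbb E_{\mathbb P}h-\mathbb E_0h|$. The notation $O(m^{-\infty})$ means $O(m^{-N})$ for every $N$. The *spectrum* of $F$ is the support of $\hat F(\xi)=\int F(u)e^{-i\xi\cdot u}\,du$.

### 2.2 The resolution norm

Under (A1), for $x\in\operatorname{int}\Omega$, let $B(x)$ be the set of velocities at $x$ of (possibly degenerate) ellipses contained in $\Omega$:
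$$
B(x)=\{v:\ \text{there is }u\text{ with }x+u(\cos t-1)+v\sin t\in\Omega\text{ for all }t\}.
$$
Under (A2), let $B(x)$ be the Euclidean unit ball. Define
$$
\sigma(x,\xi)=\max_{v\in B(x)}\xi\cdot v,\qquad S(x)=\{\xi:\sigma(x,\xi)\le1\}.
$$
The set $B(x)$ is a symmetric convex body, and the set of pairs $(x,v)$ with $v\in B(x)$ is convex. Hence $\sigma$ is a norm in $\xi$, concave in $x$, and continuous on $\operatorname{int}\Omega\times\mathbb R^d$.

For a box $\prod_i[\alpha_i,\beta_i]$ one finds $\sigma(x,\xi)=\sum_i|\xi_i|\sqrt{(x_i-\alpha_i)(\beta_i-x_i)}$. For the unit ball, $\sigma(x,\xi)^2=|\xi|^2-(x\cdot\xi)^2$; see [4, Section 3].

### 2.3 Which oscillations the moments detect

Near a point $x$, the moments determine all frequencies inside $a_mS(x)$ and leave all frequencies outside it free.

**Lemma 1.** *Let $\chi\in C_c^\infty(\operatorname{int}\Omega)$, and let $\Psi$ be a compact set of real functions in $C^\infty(\mathbb R^d)$.*

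*(i) There is $c_0>0$ such that $D_m(e^{i\xi\cdot x})=O(m^{-\infty})$ uniformly for $|\xi|\le c_0a_m$.*

*(ii) If $\sigma(x,\nabla\psi(x))<1$ for all $x\in\operatorname{supp}\chi$ and $\psi\in\Psi$, then $D_m(\chi e^{ia_m\psi})=O(m^{-\infty})$ uniformly for $\psi\in\Psi$.*

*(iii) If $\sigma(x,\nabla\psi(x))>1$ for all such $x$ and $\psi$, then for every $N$ there is $C_N$ such that*
$$
\Big|\int p\,\chi\,e^{i\lambda\psi}\,dx\Big|\le C_N\lambda^{-N}\int|p|\,\omega\,dx
$$
*for all large $m$, all $p\in\Pi_m$, all $\lambda\ge a_m$ and all $\psi\in\Psi$.*

We use part (ii) to certify upper bounds, and part (iii) to show that they are tight.

## 3 Tight bounds for a fixed event

We prove the first main result in Section 3.1 and illustrate it in Section 3.2.

### 3.1 The perimeter law

Let $\Xi\subseteq\mathbb R^d$ be a Borel set and put $\Gamma=\partial\Xi\cap\Omega$. Let $\mathcal H$ be surface measure, which is counting measure if $d=1$. A point of $\Gamma$ is *regular* if it lies in $\operatorname{int}\Omega$ and has a neighborhood in which $\{\psi>0\}\subseteq\Xi\subseteq\{\psi\ge0\}$, for some smooth $\psi$ with $|\nabla\psi|=1$. At such a point, $n=\nabla\psi$ is the unit normal.

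We call $\Xi$ a *regular event* if $\partial\Xi$ lies in a finite union of hyperplanes and compact smooth hypersurfaces, and $\mathcal H$-almost every point of $\Gamma$ is regular. Full-dimensional polyhedra and ellipsoids are regular events whenever $\mathcal H(\partial\Xi\cap\partial\Omega)=0$. Put
$$
J(g)=\int_\Gamma|g(x)|\,\sigma(x,n(x))\,\rho(x)\,d\mathcal H(x).
$$

**Theorem 1 (Perimeter law).** *Let $\Xi$ be a regular event and let $g$ be Lipschitz on $\mathbb R^d$. Then*
$$
\sup_{\mathbb P\in\mathcal P_m}\mathbb E_{\mathbb P}[g\mathbb 1_\Xi]=\mathbb E_0[g\mathbb 1_\Xi]+\frac{\pi J(g)+o(1)}{a_m}.\tag{2}
$$
*If $\mathbb P_0(\Xi)>0$ and $\theta=\mathbb E_0[g(X)\mid X\in\Xi]$, then*
$$
\sup_{\mathbb P\in\mathcal P_m}\mathbb E_{\mathbb P}[g(X)\mid X\in\Xi]=\theta+\frac{\pi J(g-\theta)+o(1)}{a_m\,\mathbb P_0(\Xi)}.\tag{3}
$$

Replacing $g$ by $-g$ gives the lower bounds. The proof uses a cruder estimate to dispose of the interior of $\Xi$, its corners, the boundary of $\Omega$ and the tails. Let $w(x)=(1+|x|)^{-d-2}$.

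**Lemma 2.** *There is a constant $C$, independent of the Lipschitz function $g$, such that*
$$
\limsup_{m\to\infty}a_mD_m(g\mathbb 1_\Xi)\le C\int_\Gamma|g|\,w\,d\mathcal H.
$$

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1)$. By the Vitali–Besicovitch covering theorem, we can choose finitely many small disjoint balls $O_j\Subset\operatorname{int}\Omega$, centered at regular points $x_j$, and cutoffs $\chi_j\in C_c^\infty(O_j)$ with $0\le\chi_j\le1$, such that
$$
\int_\Gamma\Big(1-\sum_j\chi_j\Big)(1+|g|)\,w\,d\mathcal H<\varepsilon .
$$
Let $\psi_j$ be the defining function on $O_j$. We take the balls so small that, for suitable constants $s_j,\rho_j>0$, on $O_j$
$$
s_j<\sigma(x,\nabla\psi_j)<(1+\varepsilon)s_j,\qquad(1+\varepsilon)\rho_j\le\rho\le(1+2\varepsilon)\rho_j,\qquad|g-g(x_j)|<\varepsilon .
$$
Note also that $\sigma(x,n(x))\rho(x)\le Cw(x)$ on $\Gamma$.

*Upper bound.* Beurling's construction [25] gives entire functions $H^\pm$ of exponential type $1$, real and bounded on $\mathbb R$, with
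$$
H^-\le\mathbb 1_{(0,\infty)}\le\mathbb 1_{[0,\infty)}\le H^+,\qquad\int_{\mathbb R}|H^\pm-\mathbb 1_{[0,\infty)}|=\pi .
$$
Let $t_j=(1+\varepsilon)s_j$, and choose the sign to be that of $g(x_j)$. Then
$$
g(x_j)\chi_j\mathbb 1_\Xi\le g(x_j)\chi_jH^\pm(a_m\psi_j/t_j)=:f_j .
$$
By the Paley–Wiener theorem, $H^\pm(t)=H^\pm(0)+t\int_{-1}^1b^\pm(u)e^{iut}\,du$ with $b^\pm\in L^2$. Apply Lemma 1(ii) with amplitude $\chi_j\psi_j$ and phases $u\psi_j/t_j$, $|u|\le1$, and also with amplitude $\chi_j$ and phase $0$. This gives $D_m(f_j)=O(m^{-\infty})$. By the coarea formula,
$$
\mathbb E_0\big[f_j-g(x_j)\chi_j\mathbb 1_\Xi\big]=\frac{\pi t_j|g(x_j)|}{a_m}\Big(\int_\Gamma\chi_j\rho\,d\mathcal H+o(1)\Big).
$$
Sum over $j$ and apply Lemma 2 to $g-\sum_jg(x_j)\chi_j$. We obtain
$$
\limsup_m\ a_m\sup_{\mathbb P\in\mathcal P_m}(\mathbb E_{\mathbb P}-\mathbb E_0)[g\mathbb 1_\Xi]\le\pi J(g)+O(\varepsilon).
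$$

*Lower bound.* The function $A_j(t)=\int_{\{\psi_j=t\}}g\chi_j\,d\mathcal H$ is Lipschitz and has compact support. If $K$ is a $2\pi$-periodic Fejér kernel with mean one, the mean-zero primitive of $K-1$ is a Fejér mean of the sawtooth $\pi-t$, $0<t<2\pi$. By shifting a kernel of high order, we therefore find a trigonometric polynomial $K_j\ge0$ with mean one such that the mean-zero primitive $M_j$ of $K_j-1$ satisfies
$$
-M_j(0)A_j(0)\ge(\pi-\varepsilon)|A_j(0)|.
$$
Define
$$
h_m=\sum_j\rho_j\chi_j\big(K_j(a_m\psi_j/s_j)-1\big).
$$
Lemma 1(iii), with phases $\pm\psi_j/s_j$, shows that the functional $p\mapsto\int ph_m\,dx$ has norm $O(m^{-\infty})$ on $\Pi_m\subset L^1(\mathbb P_0)$. By the Hahn–Banach theorem it equals $p\mapsto\int pv_m\rho\,dx$ for some $v_m$ with $\|v_m\|_\infty=O(m^{-\infty})$. Since $\rho+h_m\ge\varepsilon\rho/2$, the function $\rho+h_m-v_m\rho$ is nonnegative for large $m$. It is thus the density of a member of $\mathcal P_m$.

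The coarea formula, integration by parts and the Riemann–Lebesgue lemma give
$$
\int_\Xi gh_m\,dx=\sum_j\rho_j\int_0^\infty A_j(t)\big(K_j(a_mt/s_j)-1\big)\,dt=\frac{-\sum_j\rho_js_jM_j(0)A_j(0)+o(1)}{a_m}.
$$
Moreover, $\sum_j\rho_js_j|A_j(0)|=J(g)+O(\varepsilon)$, and the term $v_m\rho$ contributes $O(m^{-\infty})$. Letting $\varepsilon\to0$ proves (2).

Finally,
$$
\mathbb E_{\mathbb P}[g(X)\mid X\in\Xi]-\theta=\frac{\mathbb E_{\mathbb P}[(g-\theta)\mathbb 1_\Xi]}{\mathbb P(\Xi)}.
$$
By Lemma 2, the numerator is $O(1/a_m)$ and the denominator tends to $\mathbb P_0(\Xi)$, both uniformly on $\mathcal P_m$. So (3) follows from (2) applied to $g-\theta$. ∎

The proof also describes the worst case. Near $\Gamma$, nature concentrates mass on sheets parallel to $\Gamma$, at spacing $2\pi\sigma/a_m$. It places a sheet just inside the event where $g>\theta$, and just outside where $g<\theta$.

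### 3.2 Simple examples

Let $\ell(t)$ be the hazard rate of the standard normal distribution. Given its first $m$ moments,
$$
\sup_{\mathbb P\in\mathcal P_m}\mathbb E_{\mathbb P}[X\mid X\ge t]=\ell(t)+\frac{\pi\,\ell(t)(\ell(t)-t)+o(1)}{\sqrt{2m}} .
$$
Bounds of this kind are computed numerically in [26] for $m=2,4,6$.

For the uniform distribution on the unit disk and $\Xi=\{|x|\le t\}$ with $0<t<1$, formula (2) gives
$$
\sup_{\mathbb P\in\mathcal P_m}\mathbb P(|X|\le t)=t^2+\frac{2\pi t\sqrt{1-t^2}+o(1)}{m}.
$$

## 4 Distributionally robust optimization with shrinking side information

The error in (3) is governed by a ratio of perimeter to volume. This suggests that the bounds change character for events of diameter about $1/a_m$. Section 4.1 bounds the probability of such events, and Section 4.2 derives the conditional bounds. Sections 4.3 and 4.4 give examples.

### 4.1 The probability of a small window

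We consider side information of the following form.

- **(C1)** $\Xi_m=z_0+r_mW$, where $z_0\in\operatorname{int}\Omega$, the window $W$ is a convex body with $0\in\operatorname{int}W$, $0<r_m\to0$, and $a_mr_m\to r\in[0,\infty]$.

For $0<r<\infty$, let $\mathcal E(r)$ be the real, continuous, integrable functions on $\mathbb R^d$ with spectrum in $rS(z_0)$. The Beurling–Selberg problems for $W$ are
$$
U(r)=\inf\Big\{\int F:F\in\mathcal E(r),\ F\ge\mathbb 1_W\Big\},\qquad L(r)=\sup\Big\{\int F:F\in\mathcal E(r),\ F\le\mathbb 1_W\Big\}.
$$
Put $U(\infty)=L(\infty)=|W|$, the volume of $W$. The function $L$ is nonnegative and nondecreasing. Define the *critical size*
$$
r_*=\inf\{r:L(r)>0\}.
$$

**Lemma 3.** *(i) The functions $U$ and $L$ are left-continuous on $(0,\infty]$. For finite $r$, $L(r)\le|W|<U(r)<\infty$. Moreover, $0<r_*<\infty$.*

*(ii) If $r<r_*$, and $F\in\mathcal E(r)$ satisfies $F\le0$ outside $W$ and $\int F\ge0$, then $F=0$.*

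**Lemma 4.** *Assume (C1) with $0<r<\infty$. Let $p_m\in\Pi_m$ satisfy $\int|p_m|\,\omega\,dx=O(r_m^d)$ along a sequence $m\to\infty$. Then a subsequence of the functions $u\mapsto p_m(z_0+r_mu)$ converges locally uniformly to a member of $\mathcal E(r)$.*

**Proposition 1.** *Assume (C1) with $r>0$. For every admissible $\rho$,*
$$
r_m^{-d}\sup_{\mathbb P\in\mathcal P_m(\rho)}\mathbb P(\Xi_m)\to\rho(z_0)U(r),\qquad r_m^{-d}\inf_{\mathbb P\in\mathcal P_m(\rho)}\mathbb P(\Xi_m)\to\rho(z_0)L(r).
$$

*Proof.* Let $r'<r$, and let $F\in\mathcal E(r')$ be a majorant or minorant of $\mathbb 1_W$. Let $0\le\chi\le1$ be a smooth cutoff that equals one near $z_0$. For large $m$, the function $f_m(z)=\chi(z)F((z-z_0)/r_m)$ is a majorant or minorant of $\mathbb 1_{\Xi_m}$, respectively. If the support of $\chi$ is small enough, Fourier inversion and Lemma 1(ii) give $D_m(f_m)=O(m^{-\infty})=o(r_m^d)$. Also $r_m^{-d}\mathbb E_0f_m\to\rho(z_0)\int F$. By left-continuity, the first sequence has limit superior at most $\rho(z_0)U(r)$, and the second has limit inferior at least $\rho(z_0)L(r)$.

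If $r=\infty$, the choice $\mathbb P=\mathbb P_0$ gives the reverse inequalities. Let $r<\infty$. By (1) there are $p_m\in\Pi_m$ with $p_m\ge\mathbb 1_{\Xi_m}$ on $\Omega$ and
$$
\mathbb E_0p_m=\sup_{\mathbb P}\mathbb P(\Xi_m)+o(r_m^d)=O(r_m^d).
$$
Along any subsequence, Lemma 4 yields a further subsequence with a limit $F\ge\mathbb 1_W$ in $\mathcal E(r)$. Along it, Fatou's lemma gives $\liminf r_m^{-d}\mathbb E_0p_m\ge\rho(z_0)\int F\ge\rho(z_0)U(r)$.

For the infimum, take nearly optimal minorants $p_m\le\mathbb 1_{\Xi_m}$. Since $0$ is a minorant, we may assume $\mathbb E_0p_m\ge0$. Then $\mathbb E_0|p_m|\le2\mathbb E_0p_m^+\le2\mathbb P_0(\Xi_m)=O(r_m^d)$, so Lemma 4 applies again. Fatou's lemma for $\mathbb 1_{\Xi_m}-p_m$ finishes the proof. ∎

### 4.2 The threshold and the expectile law

Let $Z\in\Omega$ be the covariates, and let $Y$ be an outcome vector with values in a closed set $\mathcal Y\subseteq\mathbb R^k$. We impose two further conditions.

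- **(C2)** The true joint distribution is $\mathbb P_0(dy,dz)=\rho(y,z)\,\mu(dy)\,dz$. Here $\mu$ is a probability measure with support $\mathcal Y$, and $\int e^{c|y|}d\mu<\infty$ for some $c>0$. The ratio $\rho(y,z)/\omega(z)$ is uniformly continuous and lies between two positive constants.
- **(C3)** The cost $g$ is continuous on $\mathcal Y\times\Omega$ and has at most polynomial growth.

Condition (C2) covers every positive continuous joint density on a product of convex bodies. It also allows discrete outcomes and, after an affine change of variables, every nondegenerate normal distribution.

Let $\mathcal Q_m$ be the set of distributions on $\mathcal Y\times\Omega$ whose joint moments up to total degree $m$ agree with those of $\mathbb P_0$. Define
$$
V_m(g)=\sup\big\{\mathbb E_{\mathbb P}[g(Y,Z)\mid Z\in\Xi_m]:\ \mathbb P\in\mathcal Q_m,\ \mathbb P(Z\in\Xi_m)>0\big\}.
$$
Put $\kappa_0(dy)=\rho(y,z_0)\mu(dy)$. After normalization, this is the true conditional distribution of $Y$ given $Z=z_0$. Let $G$ be the random variable $g(Y,z_0)$ under that distribution. For $0<\tau<1$, the *expectile* $e_\tau(G)$ is the unique solution $\theta$ of
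$$
\tau\,\mathbb E(G-\theta)^+=(1-\tau)\,\mathbb E(\theta-G)^+ .
$$

**Theorem 2 (Threshold and expectile law).** *Suppose that (C1)–(C3) hold.*

*(a) If $r<r_*$, then for all large $m$, every point mass in $\mathcal Y\times\Xi_m$ is the conditional distribution of some member of $\mathcal Q_m$. In particular, for these $m$ and every $g$,*
$$
V_m(g)=\sup_{\mathcal Y\times\Xi_m}g .
$$

*(b) If $r_*<r\le\infty$, then*
$$
\lim_{m\to\infty}V_m(g)=e_\tau(G),\qquad\text{where }\tau=\frac{U(r)}{U(r)+L(r)} .
$$
*Here $\tau\in(\frac12,1)$ if $r<\infty$. If $r=\infty$, the limit is the true conditional expectation $\mathbb EG$.*

*(c) If $r=r_*$ and $\mathcal Y$ is compact, then $V_m(g)\to\max_{y\in\mathcal Y}g(y,z_0)$.*

*Proof.* (a) Choose $r'\in(r,r_*)$, and put $r_m'=r'/a_m$ and $\Xi_m'=z_0+r_m'W$. Then $\Xi_m\subseteq\Xi_m'$ for large $m$. We claim that for all large $m$ and all $y\in\mathcal Y$,
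$$
0\ne p\in\Pi_m,\quad p\le0\text{ on }\Omega\setminus\Xi_m'\quad\Longrightarrow\quad\int p(z)\rho(y,z)\,dz<0.\tag{4}
$$
Otherwise there are counterexamples $p_m,y_m$ along a sequence $m\to\infty$. Normalize them so that $\int_W|p_m(z_0+r_m'u)|\,du=1$. Then
$$
\int|p_m|\,\rho(y_m,\cdot)\le2\int p_m^+\rho(y_m,\cdot)=O\big((r_m')^d\big).
$$
Lemma 4 gives a limit $F\in\mathcal E(r')$ with $\int_W|F|=1$ and $F\le0$ outside $W$. By (C2), $\rho(y_m,z_0+r_m'u)/\rho(y_m,z_0)\to1$ locally uniformly in $u$. Hence $F$ has a nonnegative integral over every ball containing $W$, and so $\int F\ge0$. This contradicts Lemma 3(ii) and proves (4).

Consider the finite-dimensional space of functions on $\mathcal Y\times\Omega$ given by polynomials of degree at most $m$. In its dual, let $\mathcal C$ be the convex cone generated by evaluations at points of $\mathcal Y\times(\Omega\setminus\Xi_m')$. If $\mathbb E_0\notin\operatorname{int}\mathcal C$, separation gives a nonzero $p$ that is nonpositive at these points and has $\mathbb E_0p\ge0$. The set of $y\in\mathcal Y$ with $p(y,\cdot)\not\equiv0$ is nonempty and relatively open, so it has positive $\mu$-measure. Then (4) gives $\mathbb E_0p<0$, a contradiction.

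Thus $\mathbb E_0\in\operatorname{int}\mathcal C$. For any $x\in\mathcal Y\times\Xi_m$ there is therefore $\varepsilon>0$ with $\mathbb E_0-\varepsilon\delta_x\in\mathcal C$. This yields a member of $\mathcal Q_m$ whose restriction to $\{Z\in\Xi_m\}$ is $\varepsilon\delta_x$.

(b), (c) Write $U=U(r)$ and $L=L(r)$. We show that for every $h$ satisfying (C3),
$$
r_m^{-d}\sup_{\mathbb P\in\mathcal Q_m}\mathbb E_{\mathbb P}[h(Y,Z)\mathbb 1_{\Xi_m}(Z)]\ \longrightarrow\ \int\big(U\,h(y,z_0)^+-L\,h(y,z_0)^-\big)\,\kappa_0(dy).\tag{5}
$$

For the upper bound, take any $\mathbb P_m\in\mathcal Q_m$ and let $\kappa_m=r_m^{-d}\,\mathbb P_m(Y\in\cdot\,,Z\in\Xi_m)$. Let $b(y)$ be a polynomial of degree $l$ that does not vanish identically on $\mathcal Y$. The density $\rho_b(z)=\int b(y)^2\rho(y,z)\,\mu(dy)$ is admissible, and the measure $\mathbb E_{\mathbb P_m}[b(Y)^2;Z\in\cdot\,]$ belongs to $\mathcal P_{m-2l}(\rho_b)$. Since $a_{m-2l}/a_m\to1$, Proposition 1 gives
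$$
L\int b^2\,d\kappa_0-o(1)\le\int b^2\,d\kappa_m\le U\int b^2\,d\kappa_0+o(1),\tag{6}
$$
uniformly in the choice of $\mathbb P_m$.

Every subsequence of $(\kappa_m)$ therefore has a further subsequence that converges, weakly and with all moments, to a measure $\kappa$. This measure satisfies (6) without error terms. Taking $b=y_i^j$ shows that $\kappa$ has a finite exponential moment, so polynomials are dense in $L^2(\kappa+\kappa_0)$. Approximating indicator functions gives
$$
L\kappa_0\le\kappa\le U\kappa_0.\tag{7}
$$
By uniform integrability, $r_m^{-d}\mathbb E_{\mathbb P_m}[h\mathbb 1_{\Xi_m}]$ tends to $\int h(y,z_0)\,d\kappa$ along the subsequence. By (7), this is at most the right-hand side of (5).

For the lower bound, fix $\varepsilon\in(0,1)$ and $R>0$. Partition $\mathcal Y\cap\{|y|\le R\}$ into finitely many small Borel sets $I_j$, with points $y_j\in I_j$, such that for $y\in I_j$ and all $z$,
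$$
|\rho(y,z)/\rho(y_j,z)-1|\le\varepsilon,\qquad|h(y,z_0)-h(y_j,z_0)|\le\varepsilon .
$$
Then
$$
\mathbb P_0=(1-\varepsilon)\sum_j\mu|_{I_j}\otimes\rho(y_j,z)\,dz+\mathbb P',\qquad\mathbb P'\ge0 .
$$
Replacing each $\rho(y_j,z)\,dz$ by a member of $\mathcal P_m(\rho(y_j,\cdot))$ preserves all joint moments up to degree $m$. Choose this member to maximize the mass of $\Xi_m$ if $h(y_j,z_0)\ge0$, and to minimize it otherwise, in both cases up to $o(r_m^d)$. By Proposition 1, the rescaled contribution of the sum tends to
$$
(1-\varepsilon)\sum_j\rho(y_j,z_0)\int_{I_j}\big(Uh^+-Lh^-\big)(y,z_0)\,\mu(dy)+O(\varepsilon).
$$
The rescaled contribution of $\mathbb P'$ is $O(\varepsilon)$, plus a term that vanishes as $R\to\infty$. Letting $\varepsilon\to0$ and $R\to\infty$ proves (5).

We now linearize the ratio as in [8, 26]. Let $T(\theta)$ be the right-hand side of (5) for $h=g-\theta$. If $T(\theta)>0$, then $V_m(g)>\theta$ for large $m$. If $T(\theta)<0$, then $V_m(g)\le\theta$ for large $m$. In case (b) we have $L>0$, so $T$ is strictly decreasing with root $e_\tau(G)$. In case (c), left-continuity gives $L=0$. Then $T(\theta)>0$ for all $\theta<\max_yg(y,z_0)$, and the matching upper bound follows from the uniform continuity of $g$ near $\mathcal Y\times\{z_0\}$. ∎

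Relation (7) explains why an expectile appears. After conditioning, nature can reweight the true conditional distribution by any function whose largest and smallest values have ratio at most $U/L$. The theorem also shows that, for nonconstant $G$, the bound recovers the true conditional expectation if and only if $a_mr_m\to\infty$.

**Corollary 1 (Contextual DRO).** *Assume (C1) and (C2). Let $\mathcal V$ be a compact set of decisions, and let $f(\nu,y,z)$ be continuous, with polynomial growth uniformly in $\nu\in\mathcal V$. If $r<r_*$, then for all large $m$ the problem $\inf_\nu V_m(f(\nu,\cdot))$ coincides with its robust counterpart. If $r>r_*$, then*
$$
\min_{\nu\in\mathcal V}V_m(f(\nu,\cdot))\ \longrightarrow\ \min_{\nu\in\mathcal V}e_\tau\big(f(\nu,Y,z_0)\big),
$$
*and every cluster point of optimal decisions is optimal for the limit problem.*

*Proof.* The first claim is Theorem 2(a). If $r>r_*$, then (6) bounds each conditional moment of $Y$, uniformly over $\mathcal Q_m$ and large $m$. The functions $\nu\mapsto V_m(f(\nu,\cdot))$ are therefore equicontinuous for large $m$, and the convergence in Theorem 2(b) is uniform on $\mathcal V$. ∎

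### 4.3 Some explicit windows

Known solutions of Beurling–Selberg problems make the constants explicit.

**Proposition 2.** *(i) Let $d=1$, $W=[-1,1]$, $\sigma=\sigma(z_0,1)$ and $\delta=r/(\pi\sigma)$. Then $r_*=\pi\sigma$. If $\delta\ge2$ is an integer, then $\tau=\frac12+\frac1{2\delta}$, and the limiting bound $\theta$ solves*
$$
\theta=\mathbb EG+\frac1\delta\,\mathbb E|G-\theta| .
$$

*(ii) If $B(z_0)$ is an ellipsoid and $W=B(z_0)$, then $r_*=2j_{d/2-1}$.*

*Proof.* (i) Selberg's functions $H^\pm(r(1+u)/\sigma)+H^\pm(r(1-u)/\sigma)-1$ give $U\le2(\delta+1)/\delta$ and $L\ge2(\delta-1)/\delta$. For $F\in\mathcal E(r)$, Poisson summation gives $\int F=\frac2\delta\sum_{j\in\mathbb Z}F(-1+2j/\delta)$. A continuous minorant is nonpositive at $\pm1$. Hence $U\ge2(\lfloor\delta\rfloor+1)/\delta$ and $L\le2(\lceil\delta\rceil-1)/\delta$. The claims follow.

(ii) A linear change of variables turns both $W$ and its polar $S(z_0)$ into the unit ball. By Gonçalves [11, Theorem 1], written in our normalization of the Fourier transform, the infimum of the spectral radii for which the unit ball has a minorant of positive integral is $2j_{d/2-1}$. ∎

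For non-integer $\delta$, the univariate extremal problem is solved in [18]. Under (A2), part (ii) gives the threshold stated in the Introduction.

### 4.4 Newsvendor example

As in [26], let the demand $D$ and a feature $Z$ be jointly normal with correlation $\varrho\in(-1,1)$. Ordering $q$ units costs $C(q,D)=h(q-D)^++p(D-q)^+$, with $h,p>0$. Standardize $Z$, and let $Y$ be the residual of the regression of $D$ on $Z$. This affine change of variables preserves total degree, and (C2) holds with $\rho(y,z)=\omega(z)$.

For the fixed event $\{Z\ge t\}$, let $\theta$ be the true conditional cost. Theorem 1, applied to the standardized pair $(Y,Z)$, shows that the worst-case cost is
$$
\theta+\frac{\pi\,\ell(t)}{\sqrt{2m}}\ \mathbb E_0\big[\,|C(q,D)-\theta|\ \big|\ Z=t\big]+o(m^{-1/2}).
$$

For the event $\{|Z-z_0|\le r_m\}$ with $r_m\to0$, let $\delta=\lim r_m\sqrt{2m}/\pi$. If $\delta<1$, then for all large $m$ every order quantity has infinite worst-case cost. If $\delta=2$, the worst-case cost tends to the $0.75$-expectile of the true conditional cost, and if $\delta=10$, to the $0.55$-expectile. Neither the threshold nor the level depends on $\varrho$. This agrees with the numerical finding in [26] that conservatism is driven by the size of the event much more than by the correlation.

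## 5 Conclusions and outlook

Moments up to order $m$ resolve a distribution down to the length $2\pi\sigma(x,n)/a_m$ in direction $n$. For a fixed event, this produces an error proportional to a weighted perimeter. For a window of comparable size, it turns the conditional expectation into an expectile. For a window below the critical size, it leaves only the robust problem.

The results are asymptotic in $m$ for fixed dimension, and they assume exact moments. Explicit finite-$m$ error bounds and a treatment of estimated moments would be useful next steps. Other open directions are windows at the boundary of the support or far in the tails, and shape constraints such as unimodality, which exclude the oscillating worst cases found here.

## Appendix A: Proofs

We repeatedly use nonstationary phase [13, Theorem 7.7.1]. Suppose that amplitudes $\chi$ with support in a fixed compact set, and real phases $\Phi$, range over bounded subsets of $C^\infty$, and that $|\nabla\Phi|\ge c>0$ on $\operatorname{supp}\chi$. Then $\int\chi e^{i\lambda\Phi}=O(\lambda^{-N})$ uniformly, for every $N$.

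### Proof of Lemma 1 under (A1)

For (i) and (ii) it suffices to approximate the function, uniformly on $\Omega$ and with error $O(m^{-\infty})$, by a complex polynomial of degree at most $m$. By compactness and a partition of unity, in (ii) and (iii) we may assume that $\chi$ is supported in a small neighborhood of a point $x_0$, and that $\psi$ lies in a small neighborhood of some $\psi_0\in\Psi$.

*Step 1: slow phases.* Let $\Omega\subseteq[-R,R]^d$ and fix $\delta>0$. Let $\chi$ be smooth, and let $\Phi$ range over a bounded subset of $C^\infty$ with $|\nabla\Phi|\le\delta$ on $\operatorname{supp}\chi$. We claim that $\chi e^{im\Phi}$ is within $O(m^{-\infty})$, on the cube, of a polynomial of degree at most $2dR\delta m$.

Substitute $x_i=R\cos t_i$ and expand in a Fourier series. If $|k|_1>2dR\delta m$, the gradient of $m\Phi-k\cdot t$ with respect to $t$ has a component of size at least $|k|_\infty/2$ on the support of the amplitude. The $k$th coefficient is therefore $O(|k|^{-N})$. The remaining partial sum is even in each $t_i$, so it is a polynomial in $x$ of the stated degree. This proves the claim, and hence (i) with $c_0=1/(2dR)$.

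*Step 2: representing the frequencies.* Consider finite families $(b_j)$ of affine functions that are nonnegative on $\Omega$, positive at $x_0$, and sum to one. For such a family, $s(x)=(\sqrt{b_j(x)})_j$ maps $\Omega$ into the nonnegative part of a unit sphere. Let $T$ be the set of all vectors $2\nabla(c\cdot s)(x_0)$, over all families and all $|c|\le1$.

The set $T$ is symmetric. It is also convex: combine two families into $(tb,(1-t)b')$ and use the vector $(\sqrt t\,c,\sqrt{1-t}\,c')$. We show that $T\supseteq\operatorname{int}S(x_0)$.

Let $K$ be the polar body of $\Omega-x_0$, and let $v\notin B(x_0)$. Let $e$ be the least concave majorant of $\eta\mapsto(\eta\cdot v)^2$ on $K$. Suppose $e(0)\le1$. A supergradient $2u$ of $e$ at $0$ then gives $(\eta\cdot v)^2\le1+2\eta\cdot u$ on $K$. Hence, for all $\eta\in K$ and all $t$,
$$
\eta\cdot\big(u(\cos t-1)+v\sin t\big)\le-\eta\cdot u+\sqrt{(\eta\cdot u)^2+(\eta\cdot v)^2}\le1 .
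$$
This says that $v\in B(x_0)$, a contradiction. So $e(0)>1$, and there are points $\eta_j\in K$ and probabilities $\pi_j>0$ with
$$
\sum_j\pi_j\eta_j=0,\qquad\sum_j\pi_j(\eta_j\cdot v)^2>1 .
$$
The family $b_j(x)=\pi_j(1-\eta_j\cdot(x-x_0))$ has $|2\partial_vs(x_0)|>1$. Thus some $\xi\in T$ has $\xi\cdot v>1$. The polar of $T$ is therefore contained in $B(x_0)$, and the bipolar theorem gives $T\supseteq\operatorname{int}S(x_0)$.

*Step 3: proof of (ii).* By Step 2, $\nabla\psi_0(x_0)=-2\alpha\nabla(c\cdot s)(x_0)$ for some family, some $|c|\le1$ and some $\alpha\in(0,1)$. Since $|s|\equiv1$, we may project $c$ so that $c\cdot s(x_0)=0$. With $\vartheta=\arccos(c\cdot s)$, we then have $\nabla\psi_0(x_0)=2\alpha\nabla\vartheta(x_0)$. Put $l=\lfloor2\alpha m\rfloor$ and $\varepsilon=(1-\alpha)/2$.

Regard $s$ for the moment as a free variable on the sphere. Let $\zeta$ be a smooth cutoff that equals one near $s(x_0)$ and is supported where $|c\cdot s|<1$ and all $s_j>0$. We have
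$$
e^{il\vartheta}=C_l(c\cdot s)+i\sqrt{1-(c\cdot s)^2}\ \tilde C_l(c\cdot s),
$$
where $C_l$ and $\tilde C_l$ are Chebyshev polynomials of degree at most $l$, bounded by $l+1$ on $[-1,1]$. By Step 1 with zero phase, the smooth functions $\zeta$ and $\zeta\sqrt{1-(c\cdot s)^2}$ are within $O(m^{-\infty})$ of polynomials of degree at most $\varepsilon m$. So $\zeta e^{il\vartheta}$ is within $O(m^{-\infty})$, on the sphere, of a polynomial $q(s)$ of degree at most $l+\varepsilon m$.

Sum $q$ over all sign changes of the coordinates. On the nonnegative part of the sphere the added terms are $O(m^{-\infty})$, because $\zeta$ vanishes at the reflected points. The sum is a polynomial in the squares $s_j^2=b_j(x)$, and hence a polynomial in $x$ of degree at most $(\alpha+\varepsilon)m$.

If the support of $\chi$ is small enough, then
$$
\chi e^{im\psi}=\big(\zeta(s)e^{il\vartheta}\big)\cdot\big(\chi e^{im\Phi}\big),\qquad\Phi=\psi-\tfrac lm\vartheta .
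$$
Here $|\nabla\Phi|\le\varepsilon/(2dR)$ on $\operatorname{supp}\chi$, for large $m$ and $\psi$ near $\psi_0$. By Step 1, the second factor needs degree at most $\varepsilon m$. Both factors are bounded and $\alpha+2\varepsilon=1$, so (ii) follows.

*Step 4: proof of (iii).* There is an ellipse $\gamma(t)=u(\cos t-1)+v\sin t$ with $x_0+\gamma\subseteq\Omega$ and $v\cdot\nabla\psi_0(x_0)>1$. Shrink it slightly. There are then a neighborhood $O$ of $x_0$ and $\delta>0$ such that, for $x\in O$ and $\psi$ near $\psi_0$,
$$
x+\gamma\subseteq\Omega,\qquad\tfrac{d}{dt}\psi(x+\gamma(t))\ge1+\delta\quad\text{for }|t|\le\delta .
$$
Let $\beta$ be a smooth probability density supported in $(-\delta,\delta)$. If the supports of $\beta$ and $\chi$ are small enough, translation invariance gives
$$
\int p\chi e^{i\lambda\psi}\,dx=\int_O\int\beta(t)\,(p\chi e^{i\lambda\psi})(x+\gamma(t))\,dt\,dx .
$$
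Now $p(x+\gamma(t))=\sum_{|j|\le m}c_j(x)e^{ijt}$, and $\int_O|c_j|\,dx\le\int_\Omega|p|\,dx$. Since $\lambda\ge m$, each phase $\psi(x+\gamma(t))+jt/\lambda$ has derivative at least $\delta$. The integral is therefore $O(m\lambda^{-N})\int_\Omega|p|$ for every $N$. ∎

### Proof of Lemma 1 under (A2)

(i) We show that every $c_0<1$ works. Choose $C$ with $\rho\le C\omega$. For $\mathbb P\in\mathcal P_m$, the measure $\mathbb Q=\omega\,dx+(\mathbb P-\mathbb P_0)/C$ is a probability measure with normal moments up to order $m$. It suffices to compare its characteristic function with the normal one. By projecting onto the direction of $\xi$, we may take $d=1$ and $\xi\ge0$.

We use a residual estimate familiar from the Lanczos method [19]. Let $h_k$ be the orthonormal Hermite polynomials for $\omega$, let $l=\lfloor m/2\rfloor$, and put
$$
q_t=\sum_{k<l}c_k(t)h_k,\qquad c_k(t)=e^{-t^2/2}\frac{(it)^k}{\sqrt{k!}} .
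$$
The three-term recurrence gives
$$
\partial_tq_t-ixq_t=i\sqrt l\,(c_lh_{l-1}-c_{l-1}h_l).
$$
The polynomials $h_0,\dots,h_l$ are also orthonormal in $L^2(\mathbb Q)$. Integrating $\partial_t(e^{-itx}q_t)$ therefore yields
$$
\|e^{itx}-q_t\|_{L^2(\mathbb Q)}\le\sqrt l\int_0^t\big(|c_l(s)|+|c_{l-1}(s)|\big)\,ds .
$$
The numbers $|c_k(s)|^2$ are Poisson probabilities with mean $s^2$. For $t=\xi/2$ we have $t^2\le c_0^2m/2$, so the right-hand side is exponentially small in $m$. Since $\|q_t\|_{L^2(\mathbb Q)}\le1$, the value $\mathbb E_{\mathbb Q}e^{i\xi x}$ is exponentially close to $\mathbb E_{\mathbb Q}q_t^2$. The latter is determined by the moments, and the same estimate holds for the normal distribution itself. This proves (i).

(ii) Choose $c_0<1$ larger than the maximum of $|\nabla\psi|$ over $\operatorname{supp}\chi$ and $\Psi$. The Fourier transform of $\chi e^{ia_m\psi}$ is bounded, and it is $O(|\xi|^{-N})$ for $|\xi|\ge c_0a_m$. Now use Fourier inversion and (i).

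(iii) Expand $pe^{-|x|^2/2}=\sum_{k\le m}G_k$ in eigenfunctions of $\mathcal L=-\Delta+|x|^2$, where $\mathcal LG_k=(2k+d)G_k$. Normalized Hermite functions are uniformly bounded, so $\|G_k\|_2\le Cm^{d/2}\int|p|\,\omega$.

For smooth $b$,
$$
(\mathcal L-2k-d)(be^{i\lambda\psi})=\lambda^2e^{i\lambda\psi}\big(Mb+\lambda^{-1}\mathcal Rb\big),
$$
where
$$
M=|\nabla\psi|^2-\frac{2k+d}{\lambda^2},\qquad\mathcal Rb=-2i\nabla\psi\cdot\nabla b-i(\Delta\psi)b+\lambda^{-1}\mathcal Lb .
$$
Since $\lambda^2\ge2m\ge2k$, the function $M$ is bounded away from zero on $\operatorname{supp}\chi$ for large $m$. Put $\tilde\chi=\chi e^{|x|^2/2}$ and
$$
b=\sum_{j<N}(-\lambda^{-1}M^{-1}\mathcal R)^jM^{-1}\tilde\chi .
$$
Then $Mb+\lambda^{-1}\mathcal Rb=\tilde\chi+O(\lambda^{-N})$, with support in $\operatorname{supp}\chi$. By the symmetry of $\mathcal L$, we have $\int G_k(\mathcal L-2k-d)(be^{i\lambda\psi})\,dx=0$. Hence $|\int G_k\tilde\chi e^{i\lambda\psi}\,dx|\le C_N\lambda^{-N}\|G_k\|_2$. Summing over $k$ proves (iii), because $N$ is arbitrary and $m\le\lambda^2$. ∎

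### Proof of Lemma 2

Write $a=a_m$. Let $\varphi$ be a positive, even Schwartz function with integral one and spectrum in $\{|\xi|\le c_0\}$. To obtain one, convolve the square of a suitable band-limited function with a Gaussian. Put $\varphi_a(x)=a^d\varphi(ax)$. By Lemma 1(i),
$$
D_m(\varphi_a(\cdot-x))=O(m^{-\infty})\quad\text{uniformly in }x.\tag{8}
$$
For large $m$, every $\mathbb P\in\mathcal P_m$ satisfies $\mathbb P(|X-x|<1/a)\le Ca^{-d}w(x)$. For $|x|\le a$ this follows from (8) and $\varphi_a*\rho\le Cw$. For $|x|>a$ it follows from Markov's inequality with the moment of order $2d+2$. By Fubini's theorem, for $h\ge0$,
$$
\mathbb E_{\mathbb P}h\le C\int_{\Omega_a}h^*w\,dx,\qquad h^*(x)=\sup_{|x'-x|<1/a}h(x'),\tag{9}
$$
where $\Omega_a$ is the $1/a$-neighborhood of $\Omega$.

Let $f=g\mathbb 1_\Xi$. Then $D_m(f*\varphi_a)=O(m^{-\infty})$. To see this, integrate (8) against $|f(x)|$ over $|x|\le m$. For $|x|>m$, use $\mathbb E_{\mathbb P}\varphi_a(X-x)\le C_Na^d(1+|x|)^{-N}$, which holds for each $N$ once $m$ is large.

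It remains to bound $\mathbb E_{\mathbb P}|f-f*\varphi_a|$ uniformly on $\mathcal P_m$. Since $\mathbb 1_\Xi$ is constant on balls that miss $\partial\Xi$,
$$
|f-f*\varphi_a|^*\le|g-g*\varphi_a|^*+C\,\frac{|g|+\operatorname{Lip}(g)/a}{(1+a\operatorname{dist}(\cdot,\partial\Xi))^{2}} .
$$
The function $a|g-g*\varphi_a|^*$ is uniformly bounded. It tends to zero wherever $g$ is differentiable, because convolution with $\varphi_a$ reproduces affine functions. By Rademacher's theorem, the first term therefore contributes $o(1/a)$ to (9).

For the second term, fix $\delta>0$. For large $a$, points of $\Omega_a$ at distance at least $\delta$ from $\Gamma$ stay a fixed distance away from $\partial\Xi$, so they contribute $O(a^{-2})$. For the other points, let $\Gamma_j$ be the hypersurfaces that cover $\partial\Xi$. Let $0\le\zeta\le1$ be continuous, equal to one within distance $\delta$ of $\Gamma$, and zero beyond distance $2\delta$. In normal coordinates,
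$$
a\int\frac{\zeta\,(|g|+\operatorname{Lip}(g)/a)\,w}{(1+a\operatorname{dist}(x,\Gamma_j))^{2}}\,dx\ \longrightarrow\ 2\int_{\Gamma_j}\zeta\,|g|\,w\,d\mathcal H .
$$
Sum over $j$ and let $\delta\to0$. ∎

### Proof of Lemma 3

(i) Let $r<\infty$. Choose a positive $\varphi\in\mathcal E(r/2)$ with $\varphi\ge1$ on $2W$. Its existence shows that $U(r)<\infty$.

For $F\in\mathcal E(r)$ and $0<\varepsilon<1$, put $F_\varepsilon(u)=F(u/(1+\varepsilon))$, which lies in $\mathcal E(r/(1+\varepsilon))$. If $F$ is a majorant of $\mathbb 1_W$, so is $F_\varepsilon$. If $F$ is a minorant, so is $F_\varepsilon-\varphi\sup_{2W}|F_\varepsilon-F|$. Letting $\varepsilon\to0$ proves left-continuity at $r$.

For $r=\infty$, take smooth compactly supported functions $f_-\le\mathbb 1_W\le f_+$ with integrals close to $|W|$. The function $\Phi=\varphi*(1+|\cdot|)^{-d-1}$ is integrable, has compact spectrum, and is at least $c(1+|u|)^{-d-1}$ for some $c>0$. Functions with compact spectrum are dense in the Schwartz space. For each $\varepsilon>0$ there are therefore such functions $F_\pm$ with $|F_\pm-f_\pm|\le\varepsilon\Phi$. The functions $F_\pm\pm\varepsilon\Phi$ show that $U(r)$ and $L(r)$ tend to $|W|$. In particular, $r_*<\infty$.

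Clearly $L(r)\le|W|\le U(r)$. If $U(r)=|W|$ for a finite $r$, then $\mathbb 1_W$ is an $L^1$-limit of members of $\mathcal E(r)$. It would have compact spectrum, which is impossible. Finally, a minorant $F\in\mathcal E(r)$ with positive integral satisfies
$$
\|F\|_1\le2|W|\,\|F\|_\infty\le2|W|\,(2\pi)^{-d}\,|rS(z_0)|\,\|F\|_1 .
$$
Hence $r_*>0$.

(ii) Suppose that $F\ne0$, and choose $\varepsilon>0$ with $(1+2\varepsilon)r<r_*$. Let $F_1$ be the convolution of $F$ with a smooth probability density supported in $\varepsilon W$. Since $F$ is real analytic, it vanishes on no open set. Thus $F_1<0$ outside $(1+\varepsilon)W$, while $\int F_1\ge0$.

By (i) and scaling, for large $R$ there is $F_2\in\mathcal E(r)$ with $F_2\le\mathbb 1_{RW}$ and $\int F_2>0$. For small $\delta>0$, the bounded function $F_1+\delta F_2$ is nonpositive outside $(1+2\varepsilon)W$ and has positive integral. After rescaling, it shows that $L((1+2\varepsilon)r)>0$, a contradiction. ∎

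### Proof of Lemma 4

Fix $\varepsilon>0$. Choose $\chi\in C_c^\infty(\operatorname{int}\Omega)$ equal to one near $z_0$, such that $(1+\varepsilon)\sigma(x,\xi)>\sigma(z_0,\xi)$ for all $x\in\operatorname{supp}\chi$ and $\xi\ne0$. The functions $F_m(u)=(\chi p_m)(z_0+r_mu)$ are bounded in $L^1$, so their Fourier transforms are uniformly bounded.

Suppose that $\sigma(z_0,\eta)\ge(1+2\varepsilon)r$. Write $\eta/r_m=\lambda\xi$ with $\sigma(z_0,\xi)=1+\varepsilon$. Then $\lambda\ge a_m$ for large $m$. Lemma 1(iii), with the phases $-\xi\cdot(x-z_0)$, gives
$$
|\hat F_m(\eta)|\le C_N(r_m/|\eta|)^N .
$$
By Fourier inversion, the $F_m$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly, and as tempered distributions, to a function $F$ with spectrum in $(1+2\varepsilon)rS(z_0)$. By Fatou's lemma, $F$ is integrable. The limit along this subsequence does not depend on $\chi$, so we may let $\varepsilon\to0$. Hence $F\in\mathcal E(r)$. ∎
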